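# DP-FedSOFIM Follows the Damped Natural Gradient Flow of the Full Fisher Information Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for differentially private federated learning (DP-FL) usually obtain curvature from additional client computations or releases. DP-FedSOFIM (Nair et al., 2026) needs neither: the server preconditions the noisy gradient by $(\rho I+M_tM_t^\top)^{-1}$, where $M_t$ is a momentum buffer. We ask which curvature this rank-one method actually uses, and show that it uses the entire Hessian. When the stepsize $\eta$ and the regularization $\rho$ shrink together, the iterates follow the damped Newton flow of the full $d\times d$ Hessian, with a dimension-free error bound that allows for privacy noise. For softmax heads, this is the damped natural gradient flow of the exact Fisher matrix. The damping is $(1-\beta)\rho/(\beta\eta)$, where $\beta$ is the momentum parameter. Stability depends only on the curvature orthogonal to the gradient, with a sharp constant. On objectives with one stiff direction aligned with the initial gradient, the number of rounds is independent of the largest eigenvalue. This gives an unbounded speedup over constant-step DP-FedGD.

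## 1 Introduction

In DP-FL, each round costs both communication and privacy, so ill-conditioning is expensive. Preconditioning by a private feature covariance reduces the number of rounds (Mehta et al., 2023; Krouka et al., 2025; Koskela et al., 2026), but it requires clients to work with second-order statistics.

Nair et al. (2026) leave the clients unchanged. Their method, DP-FedSOFIM, averages the privatized gradients $G_t$ into a buffer $M_t$ and takes the step
$$u_t=-\eta(\rho I+M_tM_t^\top)^{-1}G_t .$$
They motivate this step by natural gradient descent, but expressly do not claim that the rank-one matrix recovers the Fisher matrix. Their convergence bounds show no advantage over private gradient descent (DP-FedGD). They suggest that one should appear when $M_t$ aligns with a dominant curvature direction.

We ask: **which preconditioner does the trajectory of DP-FedSOFIM actually follow?**

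One would expect little more than a rescaled gradient. If $M_t=G_t$, the step is parallel to $G_t$, and $M_t-G_t$ becomes small when the steps do. However, the part of this lag orthogonal to $M_t$ is multiplied by $\eta/\rho$, which need not be small.

The following heuristic shows what the lag contains. We have exactly $G_t=M_t+\frac{\beta}{1-\beta}(M_t-M_{t-1})$, and along a slow trajectory $M_t-M_{t-1}\approx\nabla^2F\,u_t$. The update then reads
$$\Big(\rho I+M_tM_t^\top+\tfrac{\eta\beta}{1-\beta}\nabla^2F\Big)u_t\approx-\eta M_t .$$
The rank-one term affects only the length of the solution, while the Hessian determines its direction. We make this rigorous.

Our contributions are:

- **Full curvature from rank one.** With $\eta/\rho$ fixed and noise of norm at most $\sigma$, the unmodified algorithm follows the damped Newton flow up to error $O(\eta+\sigma^2/\eta)$. Under smaller noise, each individual update converges to a normalized damped Newton step (Theorem 4.3).
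- **A sharp stability condition.** The ratio $\eta/\rho$ is limited only by the curvature orthogonal to the gradient. The constant $1+1/\beta$ in this limit cannot be increased (Theorem 4.7).
- **A provable speedup.** With one stiff direction and an aligned start, the round complexity is independent of the largest eigenvalue. That of constant-step DP-FedGD grows linearly in it (Theorem 4.8 and Proposition 4.10).

Section 2 reviews earlier work and Section 3 sets up the algorithm. Section 4 states the results, and Sections 5 and 6 discuss their scope. The longer proofs are in the Appendix.

## 2 Related Work

### 2.1 Second-Order Methods in Private Federated Learning

Mehta et al. (2023) and Krouka et al. (2025) use feature covariances as Hessian surrogates. Koskela et al. (2026) privately estimate a rank-$k$ covariance. For linear regression, they obtain a condition number from which the top $k$ eigenvalues are removed. Their method needs additional private releases. Theorem 4.8 needs none and assumes no linear-model structure, but it removes only one eigenvalue and depends more steeply on the remaining condition number.

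### 2.2 Fisher Approximations with Linear Memory

Outer products of observed gradients need not approximate the Fisher matrix (Kunstner et al., 2019). The original SOFIM (Sen et al., 2024) applies the rank-one inverse to the buffer itself. This gives $M_t/(\rho+\|M_t\|^2)$, a rescaled momentum step. The effect studied here arises because Nair et al. apply the inverse to $G_t$. Han et al. (2025) use a related projection, orthogonal to a gradient average, to decorrelate video batches.

The closest earlier theorem is that of Ollivier (2017). His linear-memory algorithm, TANGO, converges to the natural gradient flow as its stepsize vanishes. It forms stochastic Fisher–vector products from per-example gradients, and its analysis requires an inner stepsize below the inverse of the largest Fisher eigenvalue. Theorem 4.3 uses one aggregated gradient per round and allows steps beyond that limit. Step 3 of our proof uses a standard averaging device that Ollivier also uses.

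### 2.3 Continuous Newton Methods

The Newton flow keeps the direction of the gradient fixed (Branin, 1972; Smale, 1976). Reduced gradient following traces such curves by cancelling the gradient orthogonal to a chosen direction (Quapp et al., 1998). Attouch and Svaiter (2011) study the damped flow. Alvarez et al. (2002) use the fact that the time derivative of the gradient supplies a Hessian term. To our knowledge, these ideas have not been connected to a rank-one Fisher preconditioner.

## 3 Methodology

### 3.1 Federated Formulation and Privacy Model

There are $n$ clients, each holding at least $m$ records. The objective $F:\mathbb R^d\to\mathbb R$ is the average of their empirical risks. Let $g(\theta)$ be the corresponding average of per-example gradients clipped to norm $C_g$. Thus $g=\nabla F$ wherever clipping is inactive. The server receives
$$G_t=g(\theta_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\nu^2I)\ \text{independently}.$$

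In the mechanism of Nair et al., a noise multiplier $\sigma_g$ gives $\nu\le C_g\sigma_g/(nm)$. It makes $T$ rounds $\mu$-Gaussian differentially private (Dong et al., 2022) at the record level, with $\mu=2\sqrt{nT}/\sigma_g$. By Gaussian concentration and a union bound, with probability at least $1-\delta_0$,
$$\max_{t<T}\|\xi_t\|^2\le\frac{8C_g^2T\,(d+2\log(T/\delta_0))}{\mu^2nm^2}.\tag{1}$$
Our upper bounds hold for every noise sequence with $\|\xi_t\|\le\sigma$. Inequality (1) converts them into guarantees at a fixed privacy budget. Hyperparameters are treated as public, so all server operations are post-processing.

### 3.2 The Server Update

For $\beta\in(0,1)$ and $M_{-1}=0$, DP-FedSOFIM computes
$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad H_t=(\rho I+M_tM_t^\top)^{-1},\qquad\theta_{t+1}=\theta_t-\eta H_tG_t .$$
We write
$$u_t=\theta_{t+1}-\theta_t,\qquad a=\frac\eta\rho,\qquad\lambda=\frac{1-\beta}{a\beta}.$$
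When $M_t\ne0$, let $\hat M_t=M_t/\|M_t\|$ and $P_t=I-\hat M_t\hat M_t^\top$.

**Lemma 3.1 (Step decomposition and area identity).** *If $M_t\neq0$, then*
$$u_t=-aP_tG_t-\gamma_t\hat M_t,\qquad\gamma_t=\frac{\eta\langle\hat M_t,G_t\rangle}{\rho+\|M_t\|^2}.\tag{2}$$
*If also $M_{t+1}\ne0$, then*
$$\|M_{t+1}\|\,\|P_{t+1}G_{t+1}\|=\beta\,\|M_t\|\,\|P_tG_{t+1}\|.\tag{3}$$

*Proof.* The matrix $H_t$ acts as $1/\rho$ on $M_t^\perp$ and as $1/(\rho+\|M_t\|^2)$ on $M_t$, which gives (2). Both sides of (3) equal the area of the parallelogram spanned by $G_{t+1}$ and $M_{t+1}=\beta M_t+(1-\beta)G_{t+1}$. ∎

### 3.3 The Damped Newton Field

Where $g$ is nonzero and differentiable, let $A$ be its Jacobian and put
$$Q=I-\frac{gg^\top}{\|g\|^2},\qquad J=\beta Q(I-aA)Q .$$
When $\|J\|<1$, define
$$S=a\beta(I-J)^{-1}Q,\qquad N=\frac{(I-SA)g}{\|g\|^2}.$$

**Lemma 3.2 (Identification of the field).** *For every $x\in\mathbb R^d$,*
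$$x=\langle g,x\rangle N+S(A+\lambda I)x.\tag{4}$$
*If $A+\lambda I$ is invertible, then*
$$N=\frac{(A+\lambda I)^{-1}g}{\langle g,(A+\lambda I)^{-1}g\rangle}.\tag{5}$$

*Proof.* Since $a\beta\lambda=1-\beta$, we have $a\beta Q(A+\lambda I)Q=(I-J)Q$. Hence $S(A+\lambda I)Q=Q$. Apply $S(A+\lambda I)$ to $x=Qx+\langle g,x\rangle g/\|g\|^2$ and use $Sg=0$ to obtain (4). Taking $x=(A+\lambda I)^{-1}g\neq0$ gives $x=\langle g,x\rangle N$, which is (5). ∎

## 4 Convergence and Privacy Analysis

### 4.1 Assumptions

The two assumptions below are used separately.

**Assumption 4.1 (Regular path).** The equation $\vartheta'=-N(\vartheta)$, $\vartheta(0)=\theta_0$, has a solution on $[0,\tau]$. There are $K_0\ge1$ and $q\in(\beta,1)$ such that, on every ball of radius $1/K_0$ centered on this path, $A$ exists and is $K_0$-Lipschitz, and
$$1/K_0\le\|g\|\le K_0,\qquad\|A\|\le K_0,\qquad\|J\|\le q .$$

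This requires neither convexity nor that the clipped field be a gradient.

**Assumption 4.2 (One stiff direction).** The function $F$ is convex and $C^2$. Let $B=I+\Lambda vv^\top$, with $\|v\|=1$ and $\Lambda\ge0$, and put $\Gamma=\sqrt{1+\Lambda}$. On $\Omega=\{F\le F(\theta_0)\}$, clipping is inactive and
$$\kappa^{-1}B\preceq\nabla^2F\preceq B .$$
Moreover, $\nabla F(\theta_0)\ne0$ and $s_0:=\Gamma\sin\angle(\nabla F(\theta_0),v)\le1/2$.

Rescaling $F$ accounts for any multiple of $B$. If $s_0>1/2$, raise every eigenvalue of $B$ to at least $4s_0^2$ and rescale. The assumption then holds with $4s_0^2\kappa$ in place of $\kappa$; if the new matrix is scalar, take $v$ along the gradient. For a quadratic with Hessian $B$, $s_0$ is bounded whenever the direction $v$ carries a constant fraction of the initial excess loss.

### 4.2 Convergence to the Damped Natural Gradient Flow

**Theorem 4.3 (Rank one recovers the full Hessian).** *Under Assumption 4.1, there is $K$, depending only on $(a,\beta,\tau,K_0,q)$, with the following property. Suppose that $\rho=\eta/a$, that $\|\xi_t\|\le\sigma$ for $t\le\tau/\eta$, and that $\eta+\sigma^2/\eta\le1/K$. Then, for all $0\le t\le\tau/\eta$,*
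$$\|\theta_t-\vartheta(\eta t)\|\le K\big(\eta+\sigma^2/\eta\big),\tag{6}$$
$$\|H_tG_t-N(\theta_t)\|\le K\big(\eta+\sigma/\eta+q^t\big).\tag{7}$$

**Corollary 4.4 (Convex objectives at a fixed privacy budget).** *Suppose that clipping is inactive, $\nabla^2F$ is Lipschitz, $0\preceq\nabla^2F\preceq LI$, and $aL<1+1/\beta$. Then Assumption 4.1 holds for every $0<\tau<F(\theta_0)-\inf F$, with*
$$\vartheta'=-\frac{(\nabla^2F+\lambda I)^{-1}\nabla F}{\langle\nabla F,(\nabla^2F+\lambda I)^{-1}\nabla F\rangle},\qquad F(\vartheta(s))=F(\theta_0)-s .$$
*Run $T=\lfloor\tau/\eta\rfloor+1$ rounds with budget $\mu$. With probability at least $1-\delta_0$,*
$$\max_{t<T}\|\theta_t-\vartheta(\eta t)\|=O\Big(\eta+\frac{C_g^2\,(d+\log(T/\delta_0))}{\mu^2nm^2\eta^2}\Big),$$
*provided the expression in parentheses is sufficiently small. Optimizing $\eta$ gives error $\tilde O\big((C_g^2d/(\mu^2nm^2))^{1/3}\big)$.*

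**Remark 4.5 (The Fisher matrix).** For a softmax head on frozen features, $\nabla^2F$ equals the model's Fisher matrix averaged over the training inputs (Martens, 2020). Clipping is inactive if $C_g\ge\sqrt2\max\|x\|$. The limit is then the damped natural gradient flow of the exact Fisher matrix. The damping $\lambda$ can be made arbitrarily small by taking $\beta$ close to $1$, at the cost of a larger $K$. For least squares, the limit is the continuous-time path of preconditioning by the regularized feature covariance, although no covariance is released.

### 4.3 Sharpness of the Stability Condition

**Remark 4.6 (Transverse curvature).** For symmetric $A$, the condition $\|J\|<1$ says that the compression of $A$ to $g^\perp$ has its spectrum in $(-\lambda,(1+1/\beta)/a)$. Curvature along the gradient does not enter. By eigenvalue interlacing, this exempts at most one large eigenvalue.

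**Theorem 4.7 (Divergence above the threshold).** *Let $F$ be a convex quadratic and $g=\nabla F$. Suppose that the largest Hessian eigenvalue $L$ is repeated. Let $\Pi$ be the orthogonal projection onto a plane in its eigenspace, and assume $\Pi g(\theta_0)\ne0$. If $aL>1+1/\beta$, then for every $\rho>0$ and $t\ge1$,*
$$\max_{s\le t}\mathbb E\|\nabla F(\theta_s)\|^2\ge\sqrt{2/\pi}\,(1-\beta)\,\nu\,\|\Pi g(\theta_0)\|\,\big(\beta(aL-1)\big)^{t-1}-d\nu^2 .$$
*Moreover, for every $\tau>0$, bound (6) fails as $\eta\to0$ for suitable perturbations with $\sigma=\eta$.*

### 4.4 Round Complexity Independent of the Largest Eigenvalue

The undamped Newton flow preserves the direction of the gradient. A gradient that starts near a stiff direction therefore stays near it, and Remark 4.6 suggests that this direction never limits the step. The next theorem proves this uniformly in the stiffness.

Let $\Delta_0=F(\theta_0)-\min F$ and fix a target $\alpha\in(0,1)$. Set
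$$\iota=\log\frac{10\kappa^2}\alpha,\qquad b=1-\beta=\frac1{500\kappa^{3/2}\iota},\qquad c=\frac b{400\sqrt\kappa},\qquad R_{\min}^2=\frac{\alpha\Delta_0}{4\kappa^2}.$$
Warm up the buffer by taking $\eta_t=0$ for $t<t_0:=\lceil4/b\rceil$. Afterwards use $\rho_t=4\eta_t$, with either row of the following table.

| Schedule | $\eta_t$ | Noise tolerance $\sigma$ | Round bound $\bar T$ |
|---|---|---|---|
| Fixed | $cR_{\min}^2$ | $cR_{\min}^2/(2\sqrt{\kappa\Delta_0})$ | $t_0+8\kappa^2/(c\alpha)=O(\kappa^4\iota/\alpha)$ |
| Relative | $c\Vert M_t\Vert^2/\Gamma^2$ | $cR_{\min}/\sqrt\kappa$ | $t_0+2.5\kappa\iota/c=O(\kappa^3\iota^2)$ |

Stop at the first $t_*\ge t_0$ with $\|M_{t_*}\|^2\le\frac{\alpha}{4\kappa}\|M_{t_0}\|^2$.

The fixed schedule is an instance of the algorithm of Nair et al., and it uses neither $v$ nor $\Lambda$. The relative schedule lets $\rho$ vary and uses $\Lambda$.

**Theorem 4.8 (Removal of one eigenvalue).** *Under Assumption 4.2, use either schedule and suppose that $\|\xi_t\|\le\sigma$ for $t\le\bar T$. Then $t_*\le\bar T$, the loss is nonincreasing up to round $t_*$, and*
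$$F(\theta_{t_*})-\min F\le\alpha\Delta_0 .$$
*In particular, the round bound depends on neither $\Lambda$ nor $d$.*

**Remark 4.9 (Sample size).** By (1), the noise condition holds with high probability once
$$\mu^2nm^2\ge\frac{C_g^2d}{\alpha^k\Delta_0}\,\mathrm{poly}\big(\kappa,\iota,\log(1/\delta_0)\big).$$
Here $k=3$ for the fixed schedule and $k=1$ for the relative one. The sample size still depends on $\Lambda$ through $C_g$.

### 4.5 Comparison with DP-FedGD

**Proposition 4.10 (When there is a speedup).** *Let $g=\nabla F$.*

1. *Take $F=\frac12(\Gamma^2x_1^2+x_2^2)$ and $\theta_0=(2/\Gamma,1)$, with $\Gamma\ge2$. Assumption 4.2 holds with $\kappa=1$. For every constant stepsize, DP-FedGD has $\mathbb EF(\theta_t)\ge\Delta_0/20$ for all $t\le(1+\Lambda)/4$.*
2. *Let $F$ be a convex quadratic with a minimizer and largest eigenvalue $L$. If $aL\le1$ and there is no noise, then in every round the loss of DP-FedSOFIM is at least that of gradient descent with stepsize $a$.*

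On the first instance, Theorem 4.8 reaches $\Delta_0/25$ in a number of rounds bounded by an absolute constant. The speedup is therefore unbounded as $\Lambda\to\infty$. The second statement shows that following the Newton path is not enough for a speedup: the gain comes from the larger step that the path permits.

## 5 Conclusion

DP-FedSOFIM stores a rank-one matrix, but its small-step trajectory is governed by the full Hessian. The lag of the momentum buffer supplies the curvature, and the rank-one inverse amplifies the relevant part of that lag. The same mechanism keeps the buffer aligned with a stiff direction and removes that direction from the round complexity.

## 6 Discussion and Future Work

**Parameter regime.** Theorem 4.3 concerns small $\eta$ and $\sigma^2\ll\eta$, away from stationary points. We ran no experiments and do not claim that the tuned runs of Nair et al. lie in this regime.

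**Clipping.** Assumption 4.1 allows active clipping where the field is smooth. We do not treat paths that cross a clipping boundary.

**Several stiff directions.** At zero weights, a softmax head with at least three classes has a repeated top eigenvalue. A single buffer then exempts none of the top curvature. One buffer per class may help.

**Dependence on $\kappa$.** The exponents and constants in Theorem 4.8 are not optimized. Preconditioning by a known $B$ needs only $O(\kappa\log(1/\alpha))$ rounds. We do not know whether the relative schedule can match this.

## Impact Statement

This work analyzes an existing private optimizer and leaves its client mechanism and privacy guarantee unchanged. In deployment, any data-dependent hyperparameter tuning needs its own privacy accounting.

## Appendix A: Proofs of the Main Results

A subscript $t$ on $g,A,Q,J,S,N$ denotes evaluation at $\theta_t$.

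### A.1 Proof of Theorem 4.3

Put $h=\eta+\sigma$ and $h_*=\eta+\sigma^2/\eta$, so that $h\le h^2/\eta\le2h_*$. Constants in $O(\cdot)$ depend only on $(a,\beta,\tau,K_0,q)$. On each ball of Assumption 4.1, the maps $Q$, $S$, $N$ and $g/\|g\|^2$ are bounded and Lipschitz with such constants.

Let $t_1\le\tau/\eta$ be the largest integer such that $\|\theta_t-\vartheta(\eta t)\|\le1/(2K_0)$ for all $t\le t_1$.

To handle the zero initialization, set
$$\chi_t=1-\beta^{t+1},\qquad\bar M_t=M_t/\chi_t,\qquad\beta_t=\beta\chi_{t-1}/\chi_t\in[0,\beta].$$
With $\bar M_{-1}:=g_0$, we have $\bar M_t=\beta_t\bar M_{t-1}+(1-\beta_t)G_t$. The lag $r_t=g_t-\bar M_{t-1}$ satisfies $r_0=0$ and
$$G_t-\bar M_t=\beta_t(r_t+\xi_t),\qquad r_{t+1}=g_{t+1}-g_t+\beta_tr_t-(1-\beta_t)\xi_t .\tag{8}$$

**Step 1: the lag is $O(h)$.** Suppose that $t\le t_1$ and $\|r_t\|\le K_1h$, with $K_1$ to be chosen. Write $O_1$ for bounds that may also depend on $K_1$.

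By (8), $\bar M_t=g_t+O_1(h)$. For small $h$, it follows that $M_t\neq0$ and $P_t=Q_t+O_1(h)$. Now use $P_tG_t=P_t(G_t-\bar M_t)$, $\rho=O(h)$ and $\chi_t\ge1-\beta$ in (2):
$$u_t=-a\beta_tQ_t(r_t+\xi_t)-\frac{\eta\,g_t}{\chi_t^2\|g_t\|^2}+O_1(h^2).\tag{9}$$
Thus $u_t=O_1(h)$, and $\theta_{t+1}$ lies in the ball around $\vartheta(\eta t)$. Consequently,
$$g_{t+1}-g_t=A_tu_t+O_1(h^2),\qquad Q_{t+1}=Q_t+O_1(h).$$
Substituting in (8) gives
$$r_{t+1}=\beta_t(I-aA_tQ_t)r_t+O(h)+O_1(h^2).$$
Since $\beta_tQ_t(I-aA_tQ_t)=(\beta_t/\beta)J_tQ_t$, there is $K_2\geq1$, independent of $K_1$, such that
$$\begin{aligned}\|Q_{t+1}r_{t+1}\|&\le q\|Q_tr_t\|+K_2h+O_1(h^2),\\ \|r_{t+1}\|&\le\beta\|r_t\|+K_2\|Q_tr_t\|+K_2h+O_1(h^2).\end{aligned}$$
Choose $K_3=2K_2/(1-q)$ and $K_1=K_2(K_3+2)/(1-\beta)$. Then take $h$ small enough that both $O_1(h^2)$ terms are at most $K_2h$. By induction, $\|Q_tr_t\|\le K_3h$ and $\|r_t\|\le K_1h$ for all $t\le t_1+1$.

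**Step 2: the Hessian appears.** Let $e_t=h^2+h\beta^t$. We have $\beta_t=\beta+O(\beta^t)$ and $\chi_t^{-2}=1+O(\beta^t)$. So, for $t\le t_1$, equations (9) and (8) become
$$u_t=-a\beta Q_t(r_t+\xi_t)-\eta g_t/\|g_t\|^2+O(e_t),\tag{10}$$
$$r_{t+1}-r_t=A_tu_t-(1-\beta)(r_t+\xi_t)+O(e_t).\tag{11}$$
Equation (10) gives
$$\langle g_t,u_t\rangle=-\eta+O(e_t),\qquad\lambda Q_tu_t=-(1-\beta)Q_t(r_t+\xi_t)+O(e_t).$$
Combining the second relation with (11) eliminates $r_t+\xi_t$:
$$Q_t(A_t+\lambda I)u_t=Q_t(r_{t+1}-r_t)+O(e_t).$$
Apply (4) to $x=u_t$ and use $S_t=S_tQ_t$ to obtain
$$u_t=-\eta N_t+S_t(r_{t+1}-r_t)+O(e_t).\tag{12}$$

**Step 3: the trajectory.** Let $t\le\min(t_1+1,\tau/\eta)$. Summation by parts gives
$$\sum_{j<t}S_j(r_{j+1}-r_j)=S_tr_t-\sum_{j<t}(S_{j+1}-S_j)r_{j+1}=O(h+th^2)=O(h_*).$$
Also $\sum_{j<t}e_j=O(h_*)$. Summing (12), and comparing with a Riemann sum for the path, we get
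$$\theta_t=\theta_0-\eta\sum_{j<t}N(\theta_j)+O(h_*),\qquad\vartheta(\eta t)=\theta_0-\eta\sum_{j<t}N(\vartheta(\eta j))+O(\eta).$$
The discrete Grönwall inequality yields $\|\theta_t-\vartheta(\eta t)\|=O(h_*)$. For small $h_*$ this is below $1/(2K_0)$. Hence $t_1=\lfloor\tau/\eta\rfloor$, and (6) follows.

**Step 4: individual updates.** Put $E_t=u_t+\eta N_t=-\eta(H_tG_t-N_t)$. Subtract (10) at two consecutive times:
$$E_{t+1}-E_t=-a\beta Q_t(r_{t+1}-r_t)+O(e_t+\sigma).$$
Since $a\beta Q_t=(I-J_t)S_t$, equation (12) turns this into
$$E_{t+1}=J_tE_t+O(\eta^2+\sigma+\eta\beta^t).$$
We have $E_0=O(h)$, $\|J_t\|\le q$ and $\beta<q$. Therefore $E_t=O(\eta^2+\sigma+\eta q^t)$, which proves (7). ∎

### A.2 Proof of Corollary 4.4

Wherever $g\neq0$, we have $\|J\|\le\beta\max(1,aL-1)<1$, and $N$ is locally Lipschitz. By (5),
$$\langle g,N\rangle=1,\qquad\|N\|\le\frac{L+\lambda}{\lambda\|g\|}.$$
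The first identity gives $F(\vartheta(s))=F(\theta_0)-s$ for as long as the solution exists.

Choose $z$ with $c_0:=F(\theta_0)-\tau-F(z)>0$. For $s\le\tau$, convexity gives $c_0\le\|g(\vartheta)\|\,\|\vartheta-z\|$. Hence
$$\|\vartheta'\|\le\frac{L+\lambda}{\lambda c_0}\|\vartheta-z\|.$$
So $\vartheta$ stays bounded and $\|g(\vartheta)\|$ stays bounded away from zero. The solution therefore exists on $[0,\tau]$, and Assumption 4.1 holds. Substituting (1) in (6) completes the proof. ∎

### A.3 Proof of Theorem 4.7

Let $x\wedge y$ be the signed area spanned by $\Pi x$ and $\Pi y$, and put $\omega_t=M_{t-1}\wedge g_t$. By (2), $u_t$ equals $-aG_t$ plus a multiple of $M_t$. Since $\Pi g_{t+1}=\Pi g_t+L\Pi u_t$,
$$\begin{aligned}\omega_{t+1}&=M_t\wedge(g_t-aLG_t)\\&=\beta(1-aL)\,\omega_t-\big(aL\beta M_{t-1}+(1-\beta)g_t\big)\wedge\xi_t .\end{aligned}\tag{13}$$
In particular, $\omega_1=-(1-\beta)g_0\wedge\xi_0$.

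All moments are finite because $\|u_t\|\le a\|G_t\|$. The last term of (13) has mean zero given the past, so
$$\mathbb E[\omega_t\mid\xi_0]=(\beta(1-aL))^{t-1}\omega_1 .$$
Jensen's inequality gives
$$\mathbb E|\omega_t|\ge(\beta(aL-1))^{t-1}\sqrt{2/\pi}\,(1-\beta)\nu\|\Pi g_0\|.$$
On the other hand, $M_{t-1}$ is a convex combination of $0,G_0,\dots,G_{t-1}$. Hence
$$\mathbb E|\omega_t|\le\tfrac12\mathbb E\big(\|M_{t-1}\|^2+\|g_t\|^2\big)\le\max_{s\le t}\mathbb E\|g_s\|^2+d\nu^2 .$$
This proves the first claim.

For the second, take $\xi_0$ in the plane, orthogonal to $\Pi g_0$ and of norm $\eta$. Set all later perturbations to zero. Then
$$|\omega_t|=(1-\beta)\eta\|\Pi g_0\|(\beta(aL-1))^{t-1}.$$
At $t=\lfloor\tau/\eta\rfloor$, this tends to infinity as $\eta\to0$. Thus $\max_{t\le\tau/\eta}\|\theta_t\|\to\infty$, which is incompatible with (6). ∎

### A.4 Proof of Theorem 4.8

Replacing the noise after round $\bar T$ by zero does not affect the claim. We may therefore assume that $\|\xi_t\|\le\sigma$ for all $t$.

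Write $\|x\|_B^2=x^\top Bx$ and $\|x\|_*^2=x^\top B^{-1}x$. Then
$$\|x\|_*\le\|x\|\le\Gamma\|x\|_*,\qquad\|x\|\le\|x\|_B\le\Gamma\|x\|.$$
If $\Gamma\sin\angle(x,v)\le s$, direct computation gives
$$\|x\|_*^2\le(1+s^2)\|x\|^2/\Gamma^2,\qquad\|w\|_B^2\le(1+s^2)\|w\|^2\quad\text{for }w\perp x.\tag{14}$$

Suppose that $\theta\in\Omega$ and $\langle g,u\rangle+\frac12\|u\|_B^2<0$. Then the segment $[\theta,\theta+u]$ lies in $\Omega$, and
$$F(\theta+u)\le F(\theta)+\langle g,u\rangle+\tfrac12\|u\|_B^2.\tag{15}$$
Indeed, $\{s\in[0,1]:F(\theta+su)\le F(\theta)\}$ is an interval $[0,s_1]$ with $s_1>0$. Taylor's bound makes the inequality strict at $s_1$, so $s_1=1$.

Taking $u=-B^{-1}g$ in (15), and using strong convexity on $\Omega$, we obtain
$$\tfrac12\|g\|_*^2\le F-\min F\le\tfrac\kappa2\|g\|_*^2\qquad\text{on }\Omega.\tag{16}$$

Define
$$\Delta_t=F(\theta_t)-\min F,\qquad R_t=\|M_t\|/\Gamma,\qquad\phi_t=\eta_t/R_t,\qquad w_t=P_tG_t .$$
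We prove by induction that, for $t_0\le t\le t_*$, we have $\theta_t\in\Omega$, $R_t\ge0.85R_{\min}$, and
$$\text{(I)}\ \ \Gamma\sin\angle(M_t,v)\le1,\qquad\text{(II)}\ \ \|G_t-M_t\|_*\le R_t/10,\qquad\text{(III)}\ \ \|w_t\|\le40\sqrt\kappa\,\phi_t .$$
Under both schedules, $\sigma\le cR_{\min}$ and $c<10^{-5}$. We also use the triangle inequality for the sine of the angle between lines.

**Step 1: initialization.** Let $r=\|g_0\|/\Gamma$. By (14) and (16),
$$r\le\|g_0\|_*\le\sqrt{1.25}\,r,\qquad1.6\Delta_0/\kappa\le r^2\le2\Delta_0 .$$
In particular, $\sigma\le0.001r$.

After the warm-up, $\theta_{t_0}=\theta_0$ and $M_{t_0}=\chi(g_0+\bar\xi)$, where $1-e^{-4}\le\chi\le1$ and $\|\bar\xi\|\le\sigma$. Hence $0.98r\le R_{t_0}\le1.001r$, and
$$\Gamma\sin\angle(M_{t_0},v)\le0.501,\qquad\|G_{t_0}-M_{t_0}\|_*\le0.03r,\qquad\|w_{t_0}\|\le2\sigma .$$
This gives (I) and (II) at $t_0$. It also gives $\Delta_0/\kappa\le R_{t_0}^2\le2.01\Delta_0$. By the stopping rule, $R_t>R_{\min}$ whenever $t_0\le t<t_*$.

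**Step 2: consequences of (I) and (II).** By (14), $R_t\le\|M_t\|_*\le\sqrt2R_t$. Since $\sigma\le0.001R_t$, we get $0.899R_t\le\|g_t\|_*\le1.52R_t$. Then (16) yields
$$0.4R_t^2\le\Delta_t\le1.2\kappa R_t^2.\tag{17}$$
For $t<t_*$, we therefore have $R_{\min}\le R_t\le2\sqrt{\Delta_0}$. Under either schedule, this gives
$$\sqrt\kappa\,\sigma\le\phi_t\le cR_t.\tag{18}$$
In particular, (III) holds at $t_0$.

Now fix $t<t_*$ and assume the induction hypotheses up to time $t$. We drop the subscript $t$ in Steps 3–5.

**Step 3: descent.** By (II), $p:=\langle\hat M,G\rangle$ lies between $0.9\|M\|$ and $1.1\|M\|$. Also $\rho=4\phi R\le\|M\|^2/10$. Thus (2) gives
$$u=-w/4-\gamma\hat M,\qquad0<\gamma\Gamma\le1.1\phi,\qquad\gamma p\ge0.73\eta .$$
Using $\|w\|_B^2\le2\|w\|^2$, $\sigma\le\phi$ and $\phi^2\le c\eta$, we obtain
$$\begin{aligned}\langle g,u\rangle+\tfrac12\|u\|_B^2&\le-\tfrac14\|w\|^2-\gamma p+\sigma\big(\tfrac14\|w\|+\gamma\big)+\tfrac18\|w\|^2+\gamma^2\Gamma^2\\&\le-0.73\eta+2.5\phi^2\le-\eta/2 .\end{aligned}$$
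By (15), the step stays in $\Omega$ and
$$\Delta_{t+1}\le\Delta_t-\eta_t/2.\tag{19}$$

**Step 4: transverse contraction.** Let $\bar A=\int_0^1\nabla^2F(\theta+su)\,ds$, so that
$$G_{t+1}=G+\bar Au+\xi_{t+1}-\xi_t .$$
By (14), $\|P\bar AP\|\le2$, and hence $\|P\bar Au\|^2\le2\|u\|_{\bar A}^2$. Put $X=\|w\|_{\bar A}$ and $Y=\gamma\|\hat M\|_{\bar A}\le1.1\phi$. Then
$$\begin{aligned}\|w+P\bar Au\|^2&\le\|w\|^2-\tfrac12X^2+2XY+2(X/4+Y)^2\\&\le\|w\|^2-\tfrac14X^2+20Y^2\\&\le\big(1-\tfrac1{4\kappa}\big)\|w\|^2+25\phi^2 .\end{aligned}$$
Here we used $3XY\le X^2/8+18Y^2$ and $X^2\ge\|w\|^2/\kappa$.

Let $W=40\sqrt\kappa\,\phi$. By (III), $\|w+P\bar Au\|\le W(1-\frac{15}{128\kappa})$. By (18), $2\sigma\le W/(20\kappa)$. Therefore
$$\|P_tG_{t+1}\|\le W.\tag{20}$$

**Step 5: propagation of (II) and (III).** Since $0\preceq\bar A\preceq B$,
$$\|G_{t+1}-G\|_*\le\|u\|_B+2\sigma\le\tfrac{\sqrt2}4W+3.1\phi\le20\sqrt\kappa\,cR=bR/20 .$$
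Thus $\|G_{t+1}-M\|_*\le(1+b/2)R/10\le0.15R$. Because $M_{t+1}-M=b(G_{t+1}-M)$, it follows that
$$R_{t+1}\ge(1-0.15b)R\ge0.85R_{\min}.$$
Moreover,
$$\|G_{t+1}-M_{t+1}\|_*\le(1-b)(1+b/2)R/10\le R_{t+1}/10 ,$$
which is (II) at time $t+1$.

By (3) and (20), $\|w_{t+1}\|\le\beta(R/R_{t+1})W$. For the fixed schedule, $\phi_{t+1}=\phi R/R_{t+1}$, so (III) follows. For the relative schedule, $\phi_{t+1}=\phi R_{t+1}/R$, and (III) follows from $\beta\le(1-0.15b)^2$.

**Step 6: the buffer stays aligned.** By (20), for $t_0\le j\le t$,
$$\Gamma\sin\angle(M_j,M_{j+1})=\frac{b\|P_jG_{j+1}\|}{R_{j+1}}\le48b\sqrt\kappa\,\frac{\eta_j}{R_j^2}.$$
By (17) and (19),
$$\frac{\eta_j}{R_j^2}\le2.4\kappa\,\frac{\Delta_j-\Delta_{j+1}}{\Delta_j}.$$
Use this for $j<t$, and use (18) for $j=t$. Since $\Delta_t\ge0.4R_{\min}^2$,
$$\sum_{j=t_0}^t\frac{\eta_j}{R_j^2}\le2.4\kappa\log\frac{\Delta_0}{\Delta_t}+c\le2.5\kappa\iota.\tag{21}$$
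Consequently,
$$\Gamma\sin\angle(M_{t+1},v)\le0.501+120b\kappa^{3/2}\iota=0.741 .$$
This proves (I) and closes the induction.

**Step 7: termination.** For the fixed schedule, (19) gives
$$t_*-t_0\le\frac{2\Delta_0}{cR_{\min}^2}=\frac{8\kappa^2}{c\alpha}.$$
For the relative schedule, every term in (21) equals $c$, so $t_*-t_0\le2.5\kappa\iota/c$. Finally, (17) and the stopping rule give
$$\Delta_{t_*}\le1.2\kappa R_{t_*}^2\le0.3\alpha R_{t_0}^2\le\alpha\Delta_0 .\qquad∎$$

### A.5 Proof of Proposition 4.10

**Part 1.** Here $\Delta_0=5/2$ and $s_0=\Gamma/\sqrt{4\Gamma^2+1}\le1/2$. With stepsize $a$, the mean of the DP-FedGD iterates follows noiseless gradient descent. Jensen's inequality gives
$$\mathbb EF(\theta_t)\ge2(1-a\Gamma^2)^{2t}+\tfrac12(1-a)^{2t}.$$
If $a\ge2/\Gamma^2$, the first term is at least $2$. Otherwise, $(1-a)^t\ge1-at\ge1/2$ for $t\le\Gamma^2/4$, and the second term is at least $1/8=\Delta_0/20$.

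**Part 2.** Use eigenvector coordinates $x_{i,t}$ centered at a minimizer, with eigenvalues $L_i$. Choose signs so that $x_{i,0}\ge0$. The update is
$$x_{i,t+1}=(1-aL_i)x_{i,t}+a\,\frac{\langle M_t,G_t\rangle}{\rho+\|M_t\|^2}\,M_{i,t}.$$
By induction, all coordinates of $x_t$, $G_t$ and $M_t$ are nonnegative. The last term is therefore nonnegative, and $x_{i,t}\ge(1-aL_i)^tx_{i,0}\ge0$. Summing $\frac12L_ix_{i,t}^2$ over $i$ proves the claim. ∎
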